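# Preset Smoothers with Personalized Fusion: The Price of Not Tuning a Damped Trend under Squared and Absolute Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—The federated traffic forecaster P2FMS presets the three parameters of a damped-trend smoother and personalizes only the combiner that reads its output. We ask how much such a design must lose against a smoother tuned for each client, when the combiner may read $n$ preset stable linear filters. We consider one-step forecasts from a zero initial state, smoothing parameters in the usual unit cube, and time-invariant combiners that may depend on the competing smoother. The guarantees hold on every sequence and horizon, with no additive term. For mean squared error (MSE), a linear combination of the exponential moving averages with spans $1,\dots,n$ is within a factor $1+O(n^{-2})$ of any damped-trend smoother. No $n$ stable linear filters achieve a better order, even with a nonlinear combiner. For mean absolute error (MAE), affine fusion of any finite bank loses a factor of at least 2 in the worst case, and the same moving averages attain 2 as $n\to\infty$. For the $\ell_p$ norm of the errors, $1\le p<\infty$, the corresponding limit is Franchetti's constant, which equals 1 only at $p=2$. A ReLU combiner on the same moving averages brings the MAE factor down to 1 in the limit.**

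***Index Terms*—Traffic forecast, exponential smoothing, personalized fusion, competitive ratio, rational approximation.**

## I. Introduction

Base stations see different trends and bursts, so a federated forecaster needs some client-specific component. In P2FMS, Xue et al. [1] give each client a *local trend catcher*, which is a damped-trend exponential smoother, and a small *personalized combiner*. The smoothing parameters are fixed before training. This spares the client a nonconvex search, but leaves all of its adaptation to the combiner.

We ask whether fusion can replace tuning. Suppose that all clients run the same $n$ preset smoothers. How close can a client come to the damped-trend smoother that would have been best for its own traffic? Since bursty traffic need not follow a stochastic model, we want an answer for every sequence.

It is not obvious that any finite bank suffices. A tuned smoother can have arbitrarily long memory, and it can resonate sharply at an arbitrarily low frequency. The answer also turns out to depend on which of the two metrics in [1] is used, as Table I shows.

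TABLE I. Best Worst-Case Loss Ratio against Tuned Damped-Trend Smoothers, with $n$ Preset Stable Linear Filters

| Metric | Affine combiner | Arbitrary combiner |
|---|---|---|
| MSE | $1+\Theta(n^{-2})$ | $1+\Theta(n^{-2})$ |
| MAE | at least $2$, and tends to $2$ | tends to $1$ |

Our contributions, in the setting of Section III, are as follows:

- We show that one explicit bank, the moving averages with smoothing constants $2/(j+1)$ for $j=1,\dots,n$, attains all four entries of Table I.
- We prove that its MSE rate is optimal among all banks of stable linear filters and all combiners. A window of $n$ raw lags cannot do better than $1+1/n$.
- We determine the limiting price of affine fusion for every $\ell_p$ norm with $1\le p<\infty$. The lower bound holds even for weights fitted in hindsight.
- We construct a ReLU combiner that removes the factor 2 for MAE as $n\to\infty$.

## II. Related Work

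The question connects exponential smoothing with prediction from fixed filters.

### A. Smoothing and Forecast Combination

The damped trend [2] extends Holt's method [3]. Cox [4] studied the sensitivity of simple smoothing to its constant under stochastic models, and Bates and Granger [5] introduced the combination of forecasts. Recently, Wang, Goude and Yao [6] aggregated a grid of forgetting factors online, with additive oracle inequalities against members and averages of the grid. Our comparator ranges over the whole continuum of damped-trend smoothers, none of which needs to be in the bank.

### B. Prediction from Fixed Filters

Choosing fixed poles for a class of systems is a classical $n$-width problem [7]. Spectral filtering [8] learns linear dynamical systems from fixed features. The closest result that we know is SLIP [9]. It approximates Kalman predictors over a horizon $T$ with $\mathrm{polylog}(T)$ filters when the closed-loop matrix is diagonalizable with real eigenvalues, and it shows that $\Omega(T)$ filters are needed in general. Damped-trend smoothers lie between these cases, because their poles can be complex and approach the unit circle tangentially. Later work treats complex spectra by preconditioning [10] and bounds the filter count from below [11]. Song [12] finds the optimal state dimension for a specified stationary long-memory target. These works bound approximation error, regret or expected risk. We know of no earlier horizon-free multiplicative bound for the damped-trend family, nor of the dependence on the loss shown in Table I.

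Several of our tools come from elsewhere. Worst-case energy ratios are the criterion of $H^\infty$ filtering [13]. Lemma 3 is a rational analogue of results on polynomials with a prescribed zero [14]. Lemma 4 discretizes an argument of Strzelecki [15]. Lemma 5 combines online gradient descent [16] with the averaging of restarts used for bounded-recall learning [17].

## III. Background and Problem

A client observes real traffic $d_1,d_2,\dots$. All sequences vanish for $t\le0$. For $\vartheta=(\gamma,\rho,\phi)\in\Theta=(0,1]^2\times[0,1]$, the damped-trend smoother starts from $h_0=m_0=0$ and computes

$$\hat y_{t+1}=h_t+\phi m_t,\qquad h_t=\gamma d_t+(1-\gamma)\hat y_t,\qquad m_t=\rho(h_t-h_{t-1})+(1-\rho)\phi m_{t-1}.$$

This is the recursion of [1], run here over the entire history instead of a window. The case $\phi=0$ is simple smoothing, and $\phi=1$ is Holt's method.

Let $x_t=d_t-\hat y_t$ be the error, and let $z$ denote the unit delay. From $h_t=\hat y_t+\gamma x_t$ and $m_t=\phi m_{t-1}+\gamma\rho x_t$ we obtain

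$$(1-z)(1-\phi z)\,d=Q(z)\,x,\qquad Q(z)=(1-\phi z)\big(1-(1-\gamma)z\big)+\phi\gamma\rho z. \tag{1}$$

Write $Q=(1-az)(1-bz)$, and call $a,b$ the *poles*. The error filter is $E_\vartheta=(1-z)(1-\phi z)/Q$.

Let $\mathcal A$ be the space of real power series with norm $\|F\|_{\mathcal A}=\sum_i|F_i|<\infty$. Write $\|x\|_{p,T}=(\sum_{t\le T}|x_t|^p)^{1/p}$. The *$p$-gain* of a filter is its operator norm for these norms, uniformly in $T$. It is at most the $\mathcal A$-norm, and the 2-gain is the supremum norm $\|\cdot\|_\infty$ on the unit disc.

A *bank* $\mathcal F$ consists of filters $F^1,\dots,F^n\in z\mathcal A$. It produces features $f_t=((F^jd)_t)_{j\le n}$, which depend only on the past. A *combiner* is a Borel function $\Phi:\mathbb R^n\to\mathbb R$.

The *price* $\mathcal R_p(\mathcal F)$ is the infimum of the numbers $\kappa$ such that every $\vartheta\in\Theta$ has a combiner with

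$$\|d-\Phi(f)\|_{p,T}\le\kappa\,\|x\|_{p,T}\qquad\text{for all }d\text{ and }T. \tag{2}$$

We write $\mathcal R_p^{\rm aff}$ when $\Phi$ must be affine. The MSE ratio is $\mathcal R_2^2$, and the MAE ratio is $\mathcal R_1$. Taking $T=1$ shows that every price is at least 1.

We also need Franchetti's constant

$$C_p=\sup_X\frac{\|X-\mathbb EX\|_{L^p}}{\|X\|_{L^p}},$$

where $X$ ranges over nonzero real random variables with finitely many values. It is known [18], [19] that $C_1=2$ and that, for $1<p<\infty$,

$$C_p=\max_{0<q<1}\big(q^{p-1}+(1-q)^{p-1}\big)^{1/p}\big(q^{1/(p-1)}+(1-q)^{1/(p-1)}\big)^{1-1/p}.$$

In particular, $C_p=1$ only for $p=2$.

## IV. The Harmonic Bank

This section introduces the bank and then proves one upper bound for each kind of fusion.

### A. Bank Overview

The *harmonic bank* $\mathcal H_n$ consists of the simple smoothers with spans $j=1,\dots,n$:

$$F^j=\frac{(1-\theta_j)z}{1-\theta_jz},\qquad \theta_j=\frac{j-1}{j+1}.$$

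It needs $n$ stored numbers and $O(n)$ operations per time slot. For $n\ge2$, let $\mathcal W_n$ be the real span of the functions $1/(1-\theta_jz)$ with $2\le j\le n$.

*Lemma 1:* For $\vartheta\in\Theta$, the poles either both lie in $[0,1)$ or form a nonreal conjugate pair. Each pole satisfies $|1-a|^2\le1-|a|^2$. Equivalently, $u=(1+a)/(1-a)$ has $\operatorname{Re}u\ge1$.

*Proof:* By (1), we have $ab=\phi(1-\gamma)\in[0,1)$ and $(1-a)(1-b)=\gamma(1-\phi+\phi\rho)>0$. Moreover,

$$a+b-2ab=(1-\gamma)(1-\phi)+\phi\gamma(1-\rho)\ge0.$$

So real poles lie in $[0,1)$, and nonreal poles satisfy $|a|^2\le\operatorname{Re}a$. Both cases give the stated inequality. ∎

*Lemma 2:*

1. If $R\in\mathcal W_n$, then $(1-z)(1-\phi z)R-R(0)$ is a linear combination of $F^1,\dots,F^n$. Hence, if $R(0)=1$, some linear combiner has error sequence $QR\,x$.
2. Let $\mathcal K\subset\mathcal A$ be compact and let $\delta>0$. For all large $n$, every $R\in\mathcal K$ is within $\delta$ of some $\tilde R\in\mathcal W_n$ with $\tilde R(0)=R(0)$.

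*Proof:* For $R=1/(1-\theta_jz)$, the expression in part 1 equals $z(\theta_j-1-\phi+\phi z)/(1-\theta_jz)$. This is a combination of $F^1=z$ and $F^j$. Part 1 follows by linearity and (1).

For part 2, suppose that a bounded sequence $(c_i)$ annihilates every $\mathcal W_n$. Then $g(\lambda)=\sum c_i\lambda^i$ vanishes at every $\theta_j$ with $j\ge2$. On the disc $|\lambda-\frac12|<\frac12$ we have $|1-\lambda|^2\le2(1-|\lambda|)$, so $(1-\lambda)^2g$ is bounded there. Its zeros violate the Blaschke condition, because $\sum(1-\theta_j)=\infty$. Thus $g=0$, and $\bigcup\mathcal W_n$ is dense in $\mathcal A$.

The spaces are nested, so the approximation is uniform on compact sets. Adding a small multiple of $1/(1-\theta_2z)$ corrects the constant term. ∎

### B. Linear Fusion under Squared Error

By Lemma 2, we need a nearly flat filter that equals 1 at the origin and is divisible by $Q$.

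*Lemma 3:* There is an absolute constant $C$ such that, for every $n\ge2$ and $\vartheta\in\Theta$, some $R\in\mathcal W_n$ satisfies $R(0)=1$ and $\|QR\|_\infty^2\le1+C/n^2$.

The proof is in Appendix A. Lemmas 2 and 3 give our first result.

*Theorem 1:* For every $n\ge2$,

$$\mathcal R_2^{\rm aff}(\mathcal H_n)^2\le1+C/n^2.$$

In particular, on every finite sequence, the least-squares fit on the $n$ moving averages has in-sample MSE at most $1+C/n^2$ times that of the best damped-trend smoother in hindsight. This fit does not require knowing $\vartheta$.

### C. Linear Fusion under Other Losses

Let $K_\theta=(1-z)/(1-\theta z)$ be the error filter of simple smoothing with $\gamma=1-\theta$. Note that $\|K_\theta\|_{\mathcal A}=2$.

*Lemma 4:* For $1\le p<\infty$ and $0<\theta<1$, the $p$-gain of $K_\theta$ is at most $C_p/\theta$.

The proof is in Appendix B. The next theorem shows that the second pole of a damped-trend smoother adds nothing to this constant in the limit.

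*Theorem 2:* For $1\le p<\infty$, we have $\limsup_{n\to\infty}\mathcal R_p^{\rm aff}(\mathcal H_n)\le C_p$.

*Proof:* Fix $\delta>0$, and choose $\theta$ with $C_p/\theta\le C_p+\delta$. Then choose $\theta'$ so close to 1 that

$$\|K_\theta K_{\theta'}-K_\theta\|_{\mathcal A}=\Big\|\frac{(1-\theta')zK_{\theta'}}{1-\theta z}\Big\|_{\mathcal A}\le\frac{2(1-\theta')}{1-\theta}\le\delta.$$

Let $r>0$ be small, and label the poles so that $|1-a|\le|1-b|$. Put $R=1/((1-a'z)(1-b'z))$, where

$$(a',b')=\begin{cases}(\theta,\theta')&\text{if }|1-b|\le r,\\(\theta,b)&\text{if }|1-a|\le r<|1-b|,\\(a,b)&\text{if }r<|1-a|.\end{cases}$$

In the middle case both poles are real, so $R$ always has real coefficients. If $r$ is small enough, then $QR$ is within $\delta$ of $K_\theta K_{\theta'}$, $K_\theta$ or $1$, respectively. Its $p$-gain is therefore at most $C_p+3\delta$.

By Lemma 1, a pole farther than $r$ from 1 has modulus at most $\sqrt{1-r^2}$. Thus all these $R$ lie in one compact subset of $\mathcal A$. Since $\|Q\|_{\mathcal A}\le4$, Lemma 2 gives a price of at most $C_p+7\delta$ for all large $n$. ∎

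### D. Nonlinear Fusion under Absolute Error

Put $y=(1-z)(1-\phi z)d=Qx$. A finite window of $y$ determines the errors $x$ in that window up to a two-dimensional initial state. The combiner can learn this state by clipped gradient steps inside the window.

*Lemma 5:* Let $M\ge9$ and $\varepsilon=M^{-1/3}$. For every $\vartheta\in\Theta$ there is a ReLU network $\Psi$ such that, for all $d$ and $T$,

$$\sum_{t\le T}\big|y_t-\Psi(y_{t-1},\dots,y_{t-5M})\big|\le\frac{1+40\varepsilon}{1-2\varepsilon}\,\|x\|_{1,T}.$$

Its Lipschitz constant for the $\ell_1$ norm is at most a number $L_M$ that depends only on $M$.

The proof is in Appendix C.

*Theorem 3:* We have $\lim_{n\to\infty}\mathcal R_1(\mathcal H_n)=1$, and ReLU combiners suffice.

*Proof:* Fix $M$ and $\delta$. For large $n$, Lemma 2 provides $R_0,\dots,R_{5M}\in\mathcal W_n$ with $\|R_k-z^k\|_{\mathcal A}\le\delta$, $R_0(0)=1$, and $R_k(0)=0$ for $k\ge1$. By the same lemma, $d_t-(R_0y)_t$ and the $(R_ky)_t$ with $k\ge1$ are linear functions of $f_t$. Use the forecast

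$$d_t-(R_0y)_t+\Psi\big((R_1y)_t,\dots,(R_{5M}y)_t\big).$$

Its total absolute error exceeds the bound in Lemma 5 by at most

$$(1+5ML_M)\,\delta\,\|y\|_{1,T}\le4(1+5ML_M)\,\delta\,\|x\|_{1,T}.$$

These bounds are uniform in $\vartheta$. Take $M$ large, then $\delta$ small, and then $n$ large. ∎

## V. Further Analysis

### A. Lower Bounds

The rate of Theorem 1 cannot be improved by changing the filters or the combiner.

*Theorem 4:* Every bank $\mathcal F$ of $n$ filters satisfies

$$\mathcal R_2(\mathcal F)^2\ge1+\frac1{4\big(1+117^2(n+1)^2\big)}.$$

The proof, in Appendix D, uses only Holt smoothers and Gaussian traffic. The constant of Theorem 2 cannot be improved either.

*Theorem 5:* Let $1\le p<\infty$ and $\delta>0$, and let $\mathcal F$ be any finite bank. There are a traffic sequence, a horizon $T$ and a simple smoother with nonzero error $x$ such that

$$\min_{w\in\mathbb R^n,\,c\in\mathbb R}\|d-w\cdot f-c\|_{p,T}\ge(C_p-\delta)\,\|x\|_{p,T}.$$

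Consequently $\mathcal R_p^{\rm aff}(\mathcal F)\ge C_p$, and $\lim_{n\to\infty}\mathcal R_p^{\rm aff}(\mathcal H_n)=C_p$.

The proof is in Appendix E. For MAE, the hard traffic is a slow rise and fall carrying rare bursts. A suitably slow smoother lags by just enough to sit on the baseline. An affine combination of the presets does essentially no better than tracking the local mean, so it pays both during the bursts and between them.

### B. Cost Analysis

By Theorems 1 and 4, an MSE ratio of $1+\epsilon$ requires $\Theta(\epsilon^{-1/2})$ filters. Raw lags are quadratically more expensive.

To see this, let the bank be $z,\dots,z^n$, and suppose that it attains MSE ratio $1+\epsilon$ against simple smoothing with pole $a\in(0,1)$. Step 1 of Appendix D gives a polynomial $E$ of degree at most $n$ such that $H=E\cdot(1-az)/(1-z)$ has $H_0=1$ and $\sum_{i\ge1}H_i^2\le\epsilon$. Square summability forces $E(1)=0$. Hence $H$ is a polynomial of degree at most $n$ that vanishes at $1/a$. Cauchy–Schwarz gives $1\le\epsilon\sum_{i=1}^na^{-2i}$, and letting $a\to1$ gives $\epsilon\ge1/n$.

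## VI. Discussion

The upper bounds hold for every sequence, so they also apply to the residual left by a shared fluctuation extractor. They remain valid if the combiner receives further inputs. The lower bounds concern banks of linear filters, and they do not restrict a nonlinear recurrent extractor such as an LSTM.

These are approximation results, and we report no experiments. The constants in Theorems 1 and 4 are far apart, and we give no rates in Theorems 2 and 3. The combination weights may be large and of both signs. The ReLU combiner is constructed from $\vartheta$, and we do not show that training finds it.

## VII. Conclusion

We measured what a client loses by fusing preset smoothers instead of tuning a damped trend. Under MSE the worst-case relative loss is of order $n^{-2}$, and linear fusion of ordinary moving averages attains this order. Under MAE affine fusion cannot get below a factor 2, while nonlinear fusion of the same averages approaches a factor 1.

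## Appendix A: Proof of Lemma 3

For bounded $n$, the choice $R=1/(1-\theta_2z)$ gives $\|QR\|_\infty\le6$. So assume that $n$ is large. Put $m=\lfloor n/2\rfloor$ and $k=\lfloor m/63\rfloor\ge20$.

*Step 1: Change of variable.* Let $s=(1+z)/(1-z)$, so that $z=0$ becomes $s=1$ and the disc becomes the right half-plane. Let $u,v$ be the images of the poles, labeled so that $|u|\ge|v|$. Then $Q$ is a constant multiple of $(s+u)(s+v)/(s+1)^2$, and $1/(1-\theta_jz)$ is a constant multiple of $(s+1)/(s+j)$.

By partial fractions, it suffices to find a real rational function

$$H(s)=\frac{N(s)}{\prod_{j=1}^n(s+j)},\qquad \deg N\le n,\qquad (s+u)(s+v)\mid N, \tag{3}$$

with $H(1)=1$ and $|H|\le1+O(m^{-2})$ on $\operatorname{Re}s\ge0$. We then take $R=H/Q$.

We may assume that $u\ne v$ and that neither is an integer. Indeed, any pair allowed by Lemma 1 is a limit of such pairs. Uniformly bounded functions of the form (3) have convergent subsequences, and divisibility passes to the limit.

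*Step 2: The first $m$ smoothers.* Let

$$B(s)=\prod_{j=1}^m\frac{j-s}{j+s}.$$

Then $B(-s)=1/B(s)$, and $|B|\le1$ on $\operatorname{Re}s\ge0$. If $\operatorname{Re}\lambda\ge1$, then $|j-\lambda|\le|\lambda+j-2|$ for all $j\ge1$. The product telescopes:

$$|B(\lambda)|\le\frac{|\lambda-1|\,|\lambda|}{|\lambda+m-1|\,|\lambda+m|}\le\frac{|\lambda-1|\,|\lambda|}{m^2}. \tag{4}$$

In particular, $|B(\lambda)|\le\beta_\lambda:=\min(1,|\lambda|^2/m^2)$. We claim that also

$$\Big|\frac{B(u)-B(v)}{u-v}\Big|\le\frac{5|u|}{m^2}. \tag{5}$$

If $v=\bar u$ and $|\operatorname{Im}u|\ge|u-1|/2$, this follows directly from (4). Otherwise the segment $[u,v]$ lies in the convex sector $\{\operatorname{Re}\lambda\ge1,\ |\operatorname{Im}\lambda|\le|\lambda-1|/2\}$. For $\lambda\neq1$ in this sector, the disc of radius $|\lambda-1|/2$ about $\lambda$ stays in $\operatorname{Re}s\ge1$. Cauchy's estimate and (4) give $|B'(\lambda)|\le4.5|\lambda|/m^2$, which proves (5).

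*Step 3: Localized kernels.* Let $\zeta=(m-s)/(m+s)$, which maps the right half-plane onto the unit disc. For $\lambda\in\{u,v\}$, put

$$\xi_\lambda=\frac{m-\lambda}{m+\lambda},\qquad\Delta_\lambda=\frac1k\sum_{i=0}^{k-1}(\xi_\lambda\zeta)^i.$$

Then $\Delta_\lambda=1$ at $s=-\lambda$. On $|\zeta|\le1$ we have $|\Delta_\lambda|\le1$ and $|(1-\xi_\lambda\zeta)\Delta_\lambda|\le2/k$.

Let $\omega$ be harmonic measure on $|\zeta|=1$ at the point $(m-1)/(m+1)$, which corresponds to $s=1$. Then

$$\int|\Delta_\lambda|^2\,d\omega\le\frac{48}{k^2\beta_\lambda}. \tag{6}$$

To prove this, note that $|1-\xi_\lambda|=2|\lambda|/|m+\lambda|\ge\sqrt{\beta_\lambda}$. On the arc $|\zeta-1|\le\sqrt{\beta_\lambda}/2$ we therefore have $|\Delta_\lambda|^2\le16/(k^2\beta_\lambda)$. Off this arc the Poisson kernel is at most

$$\frac{4m}{(m^2-1)|\zeta-1|^2}\le\frac{32}{m\beta_\lambda}.$$

By Parseval, the mean of $|\Delta_\lambda|^2$ over the circle is at most $1/k$. Adding the two contributions gives (6).

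*Step 4: Placing the zeros.* If $|u|>m$, let $X=1$ and $A=1$. Otherwise let

$$X=B(s)\big[B(u)+c(1-\xi_u\zeta)\big],\qquad c=-\frac{B(u)-B(v)}{u-v}\cdot\frac{(m+u)(m-v)}{2m},\qquad A=\beta_u+\frac{20|u|}{mk}.$$

In the second case, (5) gives $|c|\le10|u|/m$. In both cases,

$$X(-u)=X(-v)=1,\qquad|\Delta_uX|\le A\ \text{ on }|\zeta|=1,\qquad A\le\min\big\{2,\ (1+20m/k)\beta_u\big\}.$$

The last bound uses $|u|\ge1$ and $k\ge20$. Define

$$G_0=(1-\Delta_u^3)\big(1-B(v)B(s)\Delta_v^2\big)+\Delta_u^3(1-X).$$

Both summands vanish at $s=-u$ and at $s=-v$. On the circle,

$$|1-G_0|=\big|\Delta_u^3X+(1-\Delta_u^3)B(v)B(s)\Delta_v^2\big|\le U:=A|\Delta_u|^2+2\beta_v|\Delta_v|^2\le4.$$

By (6), we have $I:=\int U\,d\omega=O(m^{-2})$. Hence $|G_0(1)|\ge1-I$.

*Step 5: Flattening.* The function $1-U/8$ is a trigonometric polynomial of degree less than $k$, with values in $[\frac12,1]$. The Fejér–Riesz theorem gives a polynomial $W(\zeta)$ of degree less than $k$, with no zeros in the closed disc, such that $|W|^2=1-U/8$ on the circle. Put $G_1=G_0W^{16}$. On the circle,

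$$|G_1|\le(1+U)(1-U/8)^8\le(1+U)e^{-U}\le1.$$

Since $\log|W|$ is harmonic, at $s=1$ we have

$$|G_1(1)|\ge(1-I)\exp\Big(8\int\log(1-U/8)\,d\omega\Big)\ge(1-I)e^{-2I}.$$

The function $G_1$ is bounded at infinity. Its denominator divides $(s+m)^q\prod_{j=1}^m(s+j)$, where $q=21k\le m/3$.

*Step 6: Removing the repeated pole.* Let $D(s)=\prod_{j=1}^m(s+m+j)$. Let $P$ be its Taylor polynomial of degree $q-1$ at $-m$, and put $Y=1-P/D$. Then $Y$ vanishes to order $q$ at $-m$.

For $\operatorname{Re}s\ge0$, write $r=|s+m|$. The Taylor coefficients of $D$ at $-m$ are positive, so

$$|P(s)|\le3^q\prod_{j=1}^m(j+r/3).$$

For $j\le m$ we have $|s+m+j|^2\ge r^2+3j^2$. Cauchy–Schwarz gives $(j+r/3)^2\le\frac49(r^2+3j^2)$. Therefore

$$|1-Y|\le3^q(2/3)^m\le(8/9)^{m/3}.$$

The function $G=G_1Y/(G_1(1)Y(1))$ thus has the form (3), with $G(1)=1$ and $|G|\le1+O(m^{-2})$. The set $\{u,v\}$ is closed under conjugation, so $H(s)=\frac12\big(G(s)+\overline{G(\bar s)}\big)$ has the same properties and is real. ∎

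## Appendix B: Proof of Lemma 4

Let $\psi(x)=|x-1|^p-C_p^p|x|^p$. Apply the definition of $C_p$ to the variable with mean 1 and values $x_-<1<x_+$. This gives

$$\frac{\psi(x_+)}{x_+-1}\le\frac{\psi(x_-)}{x_--1}.$$

Also $\psi(1)\le0$. Hence there is a real number $D$ with $\psi(x)\le-D(x-1)$ for all $x$. Setting $x=0$ shows that $D\ge1$. By homogeneity, and by $C_p\ge1$ in the case $g=0$,

$$|x-g|^p-C_p^p|x|^p\le-D\operatorname{sgn}(g)|g|^{p-1}(x-g)\qquad(x,g\in\mathbb R). \tag{7}$$

Let $g_1=0$ and $g_{t+1}=\theta g_t+(1-\theta)x_t$. Then

$$x_t-g_{t+1}=\theta(K_\theta x)_t=\frac\theta{1-\theta}(g_{t+1}-g_t).$$

Apply (7) to the pair $(x_t,g_{t+1})$ and use the convexity of $|\cdot|^p$:

$$\theta^p|(K_\theta x)_t|^p-C_p^p|x_t|^p\le-\frac{D\theta}{p(1-\theta)}\big(|g_{t+1}|^p-|g_t|^p\big).$$

The sum of the right side over $t\le T$ is nonpositive. ∎

## Appendix C: Proof of Lemma 5

By causality, we may assume that $x_t=0$ for $t>T$.

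*Step 1: The unknown state.* Fix an integer $t_0$, and consider the integer intervals $I=[t_0-4M,t_0)$ and $J=[t_0,t_0+M)$. Let $\mathcal N$ be the two-dimensional space of real solutions of $Qh=0$ on $I\cup J$.

The polynomial $Q$ divides $(1-a^kz^k)(1-b^kz^k)$. So for $h\in\mathcal N$, $t\in J$ and $M\le k<2M$,

$$h_t=(a^k+b^k)h_{t-k}-(ab)^kh_{t-2k},$$

and both indices on the right lie in $I$. Averaging over $k$ gives

$$\max_J|h_t|\le\frac3M\sum_I|h_t|.$$

Choose an Auerbach basis $e^1,e^2$ of $\mathcal N|_J$ for the supremum norm. This means that the basis vectors and their coefficient functionals have norm 1. If the dimension is less than two, pad with zeros. Write $e_t=(e_t^1,e_t^2)$, so that $|e_t|^2\le2$.

As functions of $h|_I$, the two coefficients have norm at most $3/M$ for the $\ell_1$ norm. Extend them by Hahn–Banach to functionals $c_1,c_2$ on $\mathbb R^I$ with the same bound. Put

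$$v^*=-\big(c_1(x|_I),c_2(x|_I)\big),\qquad r_t=x_t+v^*\cdot e_t\quad(t\in J),\qquad\Lambda=\sum_I|x_t|.$$

Then $|v^*|^2\le18\Lambda^2/M^2$.

The linear form $x\mapsto r_t$ vanishes on $\mathcal N$, and its coefficient on $x_t$ is 1. It therefore equals $y_t$ plus a linear form in $y_{t_0-4M+2},\dots,y_{t-1}$. The coefficients of this form are bounded in terms of $M$ alone, because the $i$th coefficient of $1/Q$ has modulus at most $i+1$.

*Step 2: Learning within a block.* Start from $v_{t_0}=0$. For $t\in J$, compute

$$g_t=r_t-v_t\cdot e_t,\qquad S_t=\sum_{i=t_0}^t|g_i|,\qquad\eta_t=\frac{\varepsilon S_t}M,$$

$$\chi_t=\max\{-\eta_t,\min(g_t,\eta_t)\},\qquad v_{t+1}=v_t+\chi_te_t.$$

The quantity $y_t-g_t$ depends only on $y_{t-1},\dots,y_{t-5M}$. It is a forecast of $y_t$ with error $g_t$.

Let $D_t=|v_t-v^*|^2$. We have $(v_t-v^*)\cdot e_t=x_t-g_t$ and $\chi_tg_t\ge\eta_t|g_t|-\eta_t^2$. Hence

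$$D_{t+1}-D_t\le2\eta_t\big(|x_t|-|g_t|+2\eta_t\big).$$

Take any $\Lambda'>\Lambda$, and let $\bar\eta_t=\max(\eta_t,\varepsilon^2\Lambda'/M)$. This sequence is positive and nondecreasing. Divide the last inequality by $2\bar\eta_t$ and sum over $J$. With $S=\sum_J|g_t|$ and $M\varepsilon^3=1$, summation by parts gives

$$\sum_J\frac{\eta_t}{\bar\eta_t}|g_t|\le\sum_J|x_t|+2\varepsilon S+\frac{M|v^*|^2}{2\varepsilon^2\Lambda'}\le\sum_J|x_t|+2\varepsilon S+9\varepsilon\Lambda.$$

The times with $\eta_t<\bar\eta_t$ have $S_t<\varepsilon\Lambda'$, so together they contribute less than $\varepsilon\Lambda'$ to $S$. Letting $\Lambda'\downarrow\Lambda$, we obtain

$$(1-2\varepsilon)S\le\sum_J|x_t|+10\varepsilon\sum_I|x_t|. \tag{8}$$

*Step 3: Averaging the restarts.* Use the same basis and functionals, translated, for every $t_0$. At time $t$, let $\Psi$ be the average of the $M$ forecasts whose blocks $J$ contain $t$. This rule is time invariant.

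Sum (8) over $t_0$ and divide by $M$. Each time lies in $M$ of the intervals $J$ and in $4M$ of the intervals $I$, which gives the stated bound.

Finally, $\Psi$ is composed of linear maps, absolute values, maxima and minima. The number of operations and the sizes of the coefficients are bounded in terms of $M$. So $\Psi$ is a ReLU network whose Lipschitz constant is bounded in terms of $M$. ∎

## Appendix D: Proof of Theorem 4

Removing redundant filters, we may assume that the bank is linearly independent. Write $E_w=1-\sum_jw_jF^j$.

*Step 1: Reduction to linear combiners.* Fix $\vartheta$, and suppose that a combiner satisfies (2) with $p=2$ and $\kappa^2=1+\epsilon$. Take the traffic whose errors $x_t$ are independent standard Gaussians.

The best predictor of $d_t$ from $f_t$ is then linear. Its expected squared error is

$$\mu_t=\min_w\sum_{i<t}(H_w)_i^2,\qquad H_w=E_w/E_\vartheta.$$

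Thus $\sum_{t\le T}\mu_t\le(1+\epsilon)T$ for all $T$. Since $\mu_t$ is nondecreasing, every $\mu_t$ is at most $1+\epsilon$.

The sets $\{w:\sum_{i<t}(H_w)_i^2\le1+\epsilon\}$ are nonempty and nested. By linear independence, they are compact for large $t$. A common point $w$ satisfies $\sum_{i\ge1}(H_w)_i^2\le\epsilon$, because $H_w(0)=1$. By Cauchy–Schwarz,

$$|H_w(z)-1|^2\le\frac{\epsilon}{1-|z|^2}\qquad(|z|<1). \tag{9}$$

*Step 2: A rank bound.* Let $m=117(n+1)$, and suppose that the bank attains $\kappa^2=1+\epsilon$ with $\epsilon\le1/(4(1+m^2))$. For $k=1,\dots,m$, consider the Holt smoother $\vartheta_k=(1/(1+k^2),1,1)$. In the variable $s=(1+z)/(1-z)$,

$$E_{\vartheta_k}=\frac{|u_k+1|^2}{(s+u_k)(s+\bar u_k)},\qquad u_k=1+2\mathrm ik.$$

Let $w_k$ be the weight vector given by Step 1, and write $H_k=E_{w_k}/E_{\vartheta_k}$.

The point $s_j=\bar u_j$ corresponds to a point $z$ with $1-|z|^2=1/(1+j^2)$. So (9) gives $|H_k(s_j)-1|\le\frac12$ for all $j,k\le m$. Define an $m\times m$ matrix by

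$$Z_{kj}=\frac{4\bar u_k}{|u_k+1|^2}E_{w_k}(s_j)=H_k(s_j)\cdot\frac1{1+\mathrm i(k-j)}\cdot\frac{2\bar u_k}{\bar u_j+\bar u_k}.$$

All the $E_{w_k}$ lie in a space of dimension $n+1$, so $\operatorname{rank}Z\le n+1$.

On the other hand, $\operatorname{Re}Z_{kk}\ge\frac12$ and $|Z_{kj}|^2\le9/(1+(k-j)^2)$. The squared Frobenius norm is therefore at most $9m\pi\coth\pi<29m$. Hence

$$\operatorname{rank}Z\ge\frac{|\operatorname{tr}Z|^2}{\|Z\|_F^2}\ge\frac m{116}>n+1,$$

a contradiction. ∎

## Appendix E: Proof of Theorem 5

Again assume that the bank is linearly independent, and write $E_w=1-\sum_jw_jF^j$. By continuity and scaling, there is a nonconstant, finitely valued $X$ with $\mathbb EX=1$ for which $\|X-1\|_{L^p}/\|X\|_{L^p}$ is arbitrarily close to $C_p$. Let $X_t$, $t\in\mathbb Z$, be independent copies of $X$, and put $\xi_t=X_t-1$.

*Step 1: The traffic.* Fix $A>4$, and let $T=2N$ with $N\to\infty$. Put $\sigma_t=1$ for $1\le t\le N$ and $\sigma_t=-1$ for $N<t\le2N$. Define

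$$d_t=\sigma_tX_t+A\tau_t,\qquad\tau_t=\frac1N\sum_{i=1}^{t-1}\sigma_i\in[0,1].$$

Use simple smoothing with $\gamma=A/N$. Its inverse error filter is $1+\gamma z/(1-z)$, so its error on the sequence $\sigma+A\tau$ is exactly $\sigma$. Thus $x_t$ equals $\sigma_tX_t$ minus the smoother's forecast of $\sigma\xi$. That forecast is bounded and centered, with variance at most $\gamma\operatorname{Var}X$. It follows that

$$T^{-1}\|x\|_{p,T}^p\to\mathbb E|X|^p\quad\text{in probability}.$$

*Step 2: The limiting loss of affine fusion.* Put $e=E_w(1)$ and $\eta=\sum_{i\ge0}(E_w)_i\,\xi_{-i}$. For fixed $(w,c)$, the normalized loss $T^{-1}\|E_wd-c\|_{p,T}^p$ converges in probability to

$$\mathcal L(w,c)=\frac12\sum_\pm\int_0^1\mathbb E\big|\pm(\eta+e)+eA\tau-c\big|^p\,d\tau.$$

Indeed, the traffic is uniformly bounded and $E_w\in\mathcal A$, so we may truncate $E_w$ with a uniformly small error. For a truncated filter, the error at all but $O(1)$ times is $\sigma_t((E_w\xi)_t+e)+eA\tau_t-c+O(1/N)$. These variables have a finite range of dependence, so the weak law of large numbers applies.

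By convexity of $|\cdot|^p$,

$$\mathcal L\ge\mathbb E|\eta+e|^p,\qquad\mathcal L\ge\int_0^1|eA\tau-c|^p\,d\tau\ge(|e|A/4)^p. \tag{10}$$

The variable $\eta$ is centered, and the linear part of the map $w\mapsto\eta$ is injective. So the first bound controls $w$ on each sublevel set of $\mathcal L$, and the second then controls $c$. Hence $\mathcal L$ is coercive.

Convex functions that converge pointwise in probability converge uniformly on compact sets in probability [20]. With coercivity, it follows that the minimum of the normalized loss over $(w,c)$ converges in probability to $\min\mathcal L$.

*Step 3: Bounding the minimum.* The variable $\eta$ is $\xi_0$ plus an independent centered variable. Jensen's inequality and (10) give

$$\mathcal L^{1/p}\ge\|\xi_0+e\|_{L^p}\ge\|\xi_0\|_{L^p}-|e|,\qquad\mathcal L^{1/p}\ge|e|A/4.$$

If $|e|\ge4\|\xi_0\|_{L^p}/A$, use the second bound, and otherwise use the first. In both cases,

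$$\mathcal L^{1/p}\ge(1-4/A)\,\|X-1\|_{L^p}.$$

Choose $X$, then $A$ large, and then $N$ large. With positive probability the traffic satisfies the claimed inequality, so a deterministic example exists. The limit for $\mathcal H_n$ follows from Theorem 2. ∎
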